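# Laplacian-Gradient Resource Allocation with Random Data on Unreliable Bounded-Degree Networks: The Worst-Case Settling Time Is $n^{\Theta(1/\log\log n)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Laplacian-gradient algorithms for distributed resource allocation (DRA) remain feasible under link failure and sector-bound nonlinearities, but their known convergence times grow polynomially with the number $n$ of agents. We determine how they scale when the problem data are random.

We consider delay-free dynamics with smooth, strongly convex scalar costs on any connected network of bounded degree. The agents' initial mismatches are independent, bounded and centered. Each link works at least once in every window of fixed length, or works at each iteration with probability bounded away from zero. We prove that:

1. the expected optimality gap per agent decays polynomially in time, at a rate independent of $n$;
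2. with high probability, every agent reaches any fixed accuracy within $n^{O(1/\log\log n)}$ iterations;
3. for sufficiently small fixed accuracy, $n^{\Omega(1/\log\log n)}$ iterations can be necessary on a tree of maximum degree three.

The lower bound uses either worst-case link failures or time-varying link gains, which depend on the data in the first iteration only.

## 1. Introduction

In distributed resource allocation, a network of agents divides a fixed amount of resource so as to minimize a sum of local costs. Economic dispatch and load scheduling are standard examples. Laplacian-gradient methods [2, 3] move resource along each link toward the agent with the lower marginal cost, so supply equals demand at every iteration. Doostmohammadian and Pequito [1] study these methods under sector-bound nonlinearities, link failure and delay. Related variants treat lossy links [4], momentum [5] and single-bit messages [6].

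Scalability is one of the motivations of [1], but the convergence time of the nonlinear dynamics is left undetermined there. The available guarantees for such methods involve the algebraic connectivity or a polynomial in $n$. On time-varying networks, bounds of order $n^2$ are known for averaging [7] and for DRA [8]. This order is attained on a path whose surplus lies entirely in one half.

When costs and demands are drawn independently, surpluses and deficits nearly cancel within small neighborhoods, and much faster convergence is plausible. The closest earlier result is due to Elboim, Peres and Peretz [9] (see also [10]). They proved that random edge averaging of bounded i.i.d. values reaches approximate consensus in time $O(\log^2 n)$ on every connected graph, and that this is sharp.

That result relies on each state being a linear combination of the data, with coefficients independent of the data. This structure is lost if the costs are not quadratic, if transfers are quantized or clipped, or if failures are correlated with the loads. We show that convergence nevertheless remains faster than every power of $n$, although it can be slower than every power of $\log n$.

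Under the assumptions of Section 2, our contributions are as follows.

(i) The expected optimality gap per agent after $k$ iterations is at most $Ck^{-\beta}$. The constants $C,\beta>0$ do not depend on the size or shape of the bounded-degree network (Theorem 1).

(ii) For fixed $\varepsilon$, with high probability all agents are within $\varepsilon$ of the optimum after $n^{C/\log\log n}$ iterations (Theorem 2). This holds for adversarial outages of bounded length. It also holds for random failures at any rate below one, on either side of the percolation threshold. The step size uses no spectral information.

(iii) For sufficiently small $\varepsilon$, the order $1/\log\log n$ of the exponent is optimal in the worst case (Theorem 3). With identical quadratic costs, it is attained by the linear algorithm under outages lasting one iteration. It is also attained on reliable links by time-varying gains in an arbitrarily narrow sector.

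The upper bound adapts two tools from regularity theory: the level-set energies of De Giorgi [11], and the logarithmic test function of Nash and Moser [12, 13]. Their usual application requires volume doubling and a Poincaré inequality, which arbitrary networks lack. We use the local balance of the data instead. The entropy estimate in Lemma 2 follows an idea used in [14]. The lower bound steers a random walk by changing its speed, in the spirit of [15].

Section 2 states the problem and Section 3 gives graph preliminaries. Section 4 derives basic estimates for the dynamics. Section 5 proves the upper bounds, Section 6 proves the lower bound, and Section 7 concludes.

## 2. The Resilient DRA Problem

The agents are the nodes of a connected undirected graph $\mathcal G$ with $n$ nodes and maximum degree at most $\Delta$. They solve

$$\min_{\mathbf x}\ F(\mathbf x)=\sum_{i=1}^n f_i(x_i)\qquad\text{s.t.}\qquad \sum_{i=1}^n x_i=b,$$

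where $b=\sum_i x_i(0)$. The optimizer is $\mathbf x^*$. We call $p_i(k)=f_i'(x_i(k))$ the *price* of agent $i$.

**Assumption 1 (costs and data).** The costs satisfy $0<\mu\le f_i''\le1$. There is a deterministic price $\bar p$ such that the mismatches

$$d_i=x_i(0)-(f_i')^{-1}(\bar p)$$

are independent, have mean zero, and satisfy $|d_i|\le1$.

The two upper bounds equal to $1$ fix the units. For example, suppose that the pairs $(f_i,x_i(0))$ are i.i.d., with curvatures as above and bounded initial prices. The intermediate value theorem then provides $\bar p$, and the assumption holds after rescaling.

We analyze the delay-free dynamics of [1],

$$x_i(k+1)=x_i(k)-\eta\sum_{j\in\mathcal N_i(k)}W_{ij}\,g_n\big(g_l(p_i(k))-g_l(p_j(k))\big),\tag{1}$$

where $\mathcal N_i(k)$ is the set of neighbors whose link to $i$ is up at iteration $k$. As in [1], a failure affects both directions of a link.

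**Assumption 2 (weights, nonlinearities and step size).** The weights satisfy $W_{ij}=W_{ji}\in[w,1]$ with $w>0$. The map $g_n$ is odd, and $0<\kappa_n\le g_n(z)/z\le K_n$ for $z\neq0$. It may vary with the link and the iteration, provided that both ends use the same map. The difference quotients of $g_l$ lie in $[\kappa_l,K_l]\subset(0,\infty)$. With $\kappa=\kappa_n\kappa_l$ and $K=K_nK_l$, the step size satisfies $0<\eta\le 1/(4\Delta K)$.

These bounds are needed only on the bounded range of arguments that occurs. Thus $g_n$ may be a logarithmic quantizer or a clipping map, and it need not be monotone. The condition on $g_l$ is stronger than the sector condition of [1]. Some strengthening is necessary, because a map $g_l$ that is constant on an interval creates non-optimal equilibria.

**Assumption 3 (link failure).** One of the following holds.

- **(A) Bounded outages.** Every link of $\mathcal G$ is up at least once in every $T+1$ consecutive iterations. Failures and nonlinearities may depend arbitrarily on the data.
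- **(B) Random failures.** Conditionally on the data and all earlier iterations, each link is up with probability at least $q>0$. Independence between links is not required.

Model (A) is uniform connectivity with a fixed union graph. Model (B) includes independent failures with any probability $p_l=1-q<1$. Set

$$M=16\Delta(T+1)^2\ \text{ in model (A)},\qquad M=2/q\ \text{ in model (B)}.$$

Throughout, $C$ and $c$ denote positive constants depending only on $\Delta,\mu,w,\kappa,K,\eta$ and on $T$ or $q$. Terms $o(1)$ and the phrase "for large $n$" may also depend on the accuracy $\varepsilon$. They are uniform over graphs and data distributions. Logarithms are natural, and $L=\log n$.

## 3. Preliminaries on Networks

Orient the links arbitrarily. For $e=(i,j)$, write $\nabla_e\phi=\phi_i-\phi_j$. For a nonnegative node weight $\pi$, set $\pi_e=\min\{\pi_i,\pi_j\}$ and

$$\mathcal E(\phi)=\sum_e(\nabla_e\phi)^2,\qquad \mathcal E_\pi(\phi)=\sum_e\pi_e(\nabla_e\phi)^2,\qquad \rho(\pi)=\sum_e|\nabla_e\pi|.$$

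If $\pi$ is a probability vector, the Cauchy–Schwarz inequality gives

$$\rho(\pi)^2\le2\Delta\,\mathcal E(\sqrt\pi).\tag{2}$$

We use the maximal Azuma–Hoeffding inequality [16]: if martingale differences lie, conditionally on the past, in intervals of deterministic lengths $\ell_k$, then the probability that some partial sum exceeds $s$ is at most $\exp(-2s^2/\sum_k\ell_k^2)$.

**Lemma 1 (local balancing).** For each integer $1\le B\le n$, the nodes can be partitioned into connected sets with sizes in $[B,(\Delta+1)B]$. Let $\bar d_i$ be the average of $d$ over the set containing $i$. Then

$$d=\bar d+\nabla^\top y\qquad\text{for some } y \text{ with }\|y\|_\infty\le2(\Delta+1)B.$$

*Proof.* Root a spanning tree. Repeatedly remove a minimal subtree, consisting of a node and all its remaining descendants, that has at least $B$ nodes. Each such subtree has at most $\Delta B$ nodes. Merge the final remainder, of size below $B$, with the last subtree removed. On each resulting set, $d-\bar d$ sums to zero and has entries bounded by $2$. Route it along the tree. ∎

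**Lemma 2 (a finite family of smooth weights).** For each $s>0$ there are probability vectors $u^1,\dots,u^n$, depending only on $\mathcal G$ and $s$, such that

$$\rho(u^i)\le\sqrt{\Delta L/s},\qquad \Big\|\pi-\sum_i\pi_iu^i\Big\|_1\le2s\rho(\pi)$$

for every probability vector $\pi$.

*Proof.* The matrix $R=(I+s\nabla^\top\nabla)^{-1}$ is symmetric and stochastic, with positive entries. Let $u=u^i$ be its $i$th column. Taking the inner product of $u+s\nabla^\top\nabla u=\mathbf e_i$ with $\log u$ gives

$$s\sum_e\nabla_eu\,\nabla_e\log u=\log u_i-\sum_ju_j\log u_j\le L.$$

The first claim follows from $(\alpha-\alpha')\log(\alpha/\alpha')\ge(\alpha-\alpha')^2/(\alpha+\alpha')$ and Cauchy–Schwarz. The second follows from $\pi-R\pi=sR\nabla^\top\nabla\pi$ and $\|\nabla^\top\nabla\pi\|_1\le2\rho(\pi)$. ∎

## 4. Properties of the DRA Dynamics

By Assumption 2, the dynamics (1) can be written as

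$$x_i(k+1)=x_i(k)+\sum_{j}a_{ij}(k)\,(p_j(k)-p_i(k)).\tag{3}$$

The symmetric gain $a_e(k)$ is zero on a failed link. On a working link it lies in $[a_-,a_+]$, where $a_-=\eta w\kappa$ and $a_+=\eta K\le1/(4\Delta)$. The upper bounds use only this representation.

Subtract $\bar p\,x_i$ from each cost, then translate its argument and its value. We may thus assume that

$$f_i(0)=f_i'(0)=0,\qquad \mathbf x(0)=d,\qquad |p_i(0)|\le1.$$

### 4.1 Feasibility and dissipation

**Lemma 3.** The sum $\sum_ix_i(k)$ is constant. Each $p_i(k+1)$ is a convex combination of $p_i(k)$ and the prices $p_j(k)$, $j\in\mathcal N_i(k)$. In particular, $|p_i(k)|\le1$, and for $k'\ge k$,

$$\|\mathbf x(k')-\mathbf x^*\|_\infty\le\mu^{-1}\big(\max_ip_i(k)-\min_ip_i(k)\big).\tag{4}$$

*Proof.* Conservation follows from the symmetry of the gains. The price increment equals the state increment times a number in $[\mu,1]$, and $\sum_ja_{ij}\le1/4$. This gives the convex combination. By feasibility, the common optimal price lies between the smallest and largest current prices, which gives (4). ∎

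**Lemma 4.** Let $\theta$ be continuous and nondecreasing, let $\Theta_i'=\theta\circ f_i'$, and let $\pi\ge0$. Label the ends of each link $e$ so that $p_i\ge p_j$ at time $k$, and put $\delta_e=\Delta a_e(k)(p_i-p_j)\le(p_i-p_j)/4$. Then

$$\sum_i\pi_i\big[\Theta_i(x_i(k+1))-\Theta_i(x_i(k))\big]\le\frac1\Delta\sum_e\int_0^{\delta_e}\big[\pi_j\theta(p_j+z)-\pi_i\theta(p_i-z)\big]dz.\tag{5}$$

*Proof.* The new state $x_i(k+1)$ is the average of $\Delta$ points. These are $x_i+\Delta a_{ij}(p_j-p_i)$, one for each neighbor $j$, and copies of $x_i$. Apply Jensen's inequality to the convex function $\Theta_i$ and group the terms by links. Finally, use $f_j'(x_j+z)\le p_j+z$ and $f_i'(x_i-z)\ge p_i-z$ for $z\ge0$. ∎

Define the energy above price level $\lambda$ and the weighted energy by

$$Z_\lambda(k)=\sum_i\int_{-\infty}^{x_i(k)}2(f_i'(z)-\lambda)_+\,dz,\qquad E_\pi(k)=2\sum_i\pi_if_i(x_i(k)).$$

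The curvature bounds give

$$\mu Z_\lambda\le\|(p-\lambda)_+\|_2^2\le Z_\lambda,\qquad \mu E_\pi\le\sum_i\pi_ip_i^2\le E_\pi.\tag{6}$$

**Corollary 1.** Let $D_\pi(k)=\sum_e\pi_ea_e(k)(\nabla_ep(k))^2$. Then

$$Z_\lambda(k+1)\le Z_\lambda(k)-\sum_ea_e(k)\big(\nabla_e(p(k)-\lambda)_+\big)^2,\tag{7}$$

$$E_\pi(k+1)\le E_\pi(k)-D_\pi(k)+\rho(\pi),\tag{8}$$

$$E_\pi(k+1)\le E_\pi(k)+2\mathcal E(\sqrt\pi).\tag{9}$$

*Proof.* For (7), take $\pi\equiv1$ and $\theta=2\psi$ in (5), where $\psi=(\cdot-\lambda)_+$. With $s=\Delta a_e\le1/4$, convexity of $\psi\ge0$ bounds the integral by

$$\psi(p_j+\delta_e)^2+\psi(p_i-\delta_e)^2-\psi(p_i)^2-\psi(p_j)^2\le-2s(1-s)\big(\psi(p_i)-\psi(p_j)\big)^2.$$

For (8) and (9), take $\theta(p)=2p$. The integrand is at most $2|\nabla_e\pi|-\pi_e|\nabla_ep|$, so link $e$ contributes at most

$$a_e|\nabla_ep|\,\big(2|\nabla_e\pi|-\pi_e|\nabla_ep|\big).$$

Since $|\nabla_ep|\le2$ and $a_e\le1/4$, this gives (8). Substituting $|\nabla_e\pi|=2\sqrt{\pi_e}\,|\nabla_e\sqrt\pi|+(\nabla_e\sqrt\pi)^2$ and completing the square bounds the same contribution by $8a_e(\nabla_e\sqrt\pi)^2$. This gives (9). ∎

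### 4.2 The effect of link failure

Assumption 3 enters the proofs only through the next lemma.

**Lemma 5.** Fix a weight $\pi\ge0$ and a finite interval $I$ of iterations. Let $\phi(k)=p(k)$, or let $\phi(k)=(p(k)-\lambda)_+$ for a fixed $\lambda$. Then

$$\min_{k\in I}\mathcal E_\pi(\phi(k))\le M\Big(\frac1{a_-|I|}\sum_{k\in I}\sum_e\pi_ea_e(k)(\nabla_e\phi(k))^2+\rho(\pi)\Big).\tag{10}$$

In model (A), this holds whenever $|I|\ge T+1$. In model (B), for deterministic $\pi$, $I$ and $\lambda$, it fails with probability at most $e^{-q^2|I|/2}$.

*Proof.* Let $Q(k)$ be the sum of $\pi_e(\nabla_e\phi(k))^2$ over the links that are up at time $k$. The inner sum in (10) is at least $a_-Q(k)$.

(A) By Lemma 3, $|\phi_i(s+1)-\phi_i(s)|$ is at most the largest $|\nabla_{e'}\phi(s)|$ over the working links $e'$ at $i$. Follow both ends of a link $e$ from time $k$ until $e$ is first up. This bounds $|\nabla_e\phi(k)|$ by a sum of at most $2T+1$ terms $|\nabla_{e'}\phi(s)|$. The pairs $(e',s)$ are distinct, with $k\le s\le k+T$, and each $e'$ is up at time $s$ and meets $e$.

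For such links, $\pi_e\le\pi_{e'}+|\nabla_{e'}\pi|$. Each link meets at most $2\Delta$ links, and $|\nabla_{e'}\phi|\le2$. Hence

$$\mathcal E_\pi(\phi(k))\le4\Delta(T+1)\sum_{s=k}^{k+T}\big(Q(s)+4\rho(\pi)\big).$$

Now average over at least $|I|/(2T+2)$ disjoint windows in $I$.

(B) The ratio $Q(k)/\mathcal E_\pi(\phi(k))$, with $0/0$ read as $1$, lies in $[0,1]$ and has conditional mean at least $q$. By Azuma–Hoeffding, its sum over $I$ is at least $q|I|/2$, except with the stated probability. This implies (10). ∎

## 5. Convergence Analysis

### 5.1 Convergence of the typical agent

We first show that locally balanced data lose their energy at a polynomial rate, as measured by any slowly varying weight.

**Lemma 6.** Suppose that $|p_i(0)|\le1$ and $\mathbf x(0)=\bar d+\nabla^\top y(0)$, where $\|y(0)\|_\infty^2\le t_0$ for a positive integer $t_0$. Let $\pi$ be a probability vector, $k\ge t_0$ and $t_j=2^jt_0$. Suppose that (10) holds for $\phi=p$ on every interval $[t_j,t_{j+1})$ with $t_{j+1}\le k$. Then, for a constant $\beta_0>0$,

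$$E_\pi(k)\le C\Big((t_0/k)^{\beta_0}+\sum_i\pi_i|\bar d_i|+k\rho(\pi)\Big).$$

*Proof.* Put $\sigma=\sum_i\pi_i|\bar d_i|+k\rho(\pi)$. Since $E_\pi\le1/\mu$, we may assume $\sigma\le1$.

Define $y_e(r+1)=y_e(r)-a_e(r)\nabla_ep(r)$. Then $\mathbf x(r)=\bar d+\nabla^\top y(r)$, and $\|y(r)\|_\infty\le2k$ for $r\le k$. Write $\|y\|_\pi^2=\sum_e\pi_ey_e^2$ and

$$Y_j=t_j^{-1/2}\max_{r\le t_j}\|y(r)\|_\pi,\qquad D_j=\sum_{t_j\le r<t_{j+1}}D_\pi(r),\qquad E_j=E_\pi(t_j).$$

We have $\|y(r+1)-y(r)\|_\pi^2\le D_\pi(r)$. By (8), $\sum_{r<k}D_\pi(r)\le C$. Cauchy–Schwarz therefore gives $Y_0\le C$ and $\sqrt2\,Y_{j+1}\le Y_j+\sqrt{D_j}$. Together with (8), this yields

$$Y_{j+1}^2\le\tfrac34Y_j^2+\tfrac32D_j,\qquad E_{j+1}\le E_j-D_j+\sigma.\tag{11}$$

By (10), some $r\in[t_j,t_{j+1})$ satisfies $\mathcal E_\pi(p(r))\le C(D_j+\sigma)/t_j$. At that time, $p_i^2\le p_ix_i$ and summation by parts give

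$$\mu E_\pi(r)\le\sum_i\pi_ip_i\bar d_i+\sum_ey_e\nabla_e(\pi p)\le2\sigma+\|y(r)\|_\pi\,\mathcal E_\pi(p(r))^{1/2}.$$

Here we used $|\nabla_e(\pi p)-\pi_e\nabla_ep|\le|\nabla_e\pi|$. Since $E_{j+1}\le E_\pi(r)+\sigma$, it follows that

$$E_{j+1}\le C(Y_{j+1}^2+D_j+\sigma).\tag{12}$$

Let $U_j=Y_j^2+2E_j$. From (11) and (12),

$$U_{j+1}\le U_j-\tfrac14(Y_j^2+D_j)+2\sigma,\qquad U_{j+1}\le C(Y_j^2+D_j+\sigma).$$

Hence $(1+c)U_{j+1}\le U_j+3\sigma$, and so $U_j\le C((1+c)^{-j}+\sigma)$. Take the largest $j$ with $t_j\le k$ and apply (8) on $[t_j,k)$. ∎

**Theorem 1 (size-independent rate).** Under Assumptions 1–3, there are constants $C,\beta>0$ such that, for all $n$ and all $k\ge1$,

$$\mathbb E\,\frac{F(\mathbf x(k))-F(\mathbf x^*)}{n}\le Ck^{-\beta}.$$

*Proof.* The gap per agent is bounded, so assume that $k$ is large. Take $B=\lceil k^{1/4}\rceil$, $t_0=\lceil(2(\Delta+1)B/\mu)^2\rceil$ and uniform $\pi$. Then $\rho(\pi)=0$, and the gap per agent is at most $E_\pi(k)/2$. In model (B), the required instances of (10) fail with total probability at most $Ce^{-c\sqrt k}$.

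If $n\ge B$, apply Lemmas 1 and 6. We have $t_0/k\le Ck^{-1/2}$, and independence gives $\mathbb E|\bar d_i|\le B^{-1/2}$.

If $n<B$, perform the normalization of Section 4 at the optimal price instead of $\bar p$. Divide states and prices by $2$, which preserves the curvatures and the gains. Now $|p_i(0)|\le1$, $|x_i(0)|\le1/\mu$ and $\sum_ix_i(0)=0$. Routing along a spanning tree lets us apply Lemma 6 with $\bar d=0$. ∎

### 5.2 Convergence of every agent

Theorem 1 alone gives only a polynomial bound for the last agent. The key to a better bound is that the expensive agents lose energy faster than the average, by a factor of order $\log\log n$. We first show that every sufficiently flat weight sees small prices, even if it is chosen with knowledge of the future.

**Lemma 7.** For large $n$, the following holds with probability at least $1-1/(2n)$. For every integer $t\ge L^{30}$ and every probability vector $\pi$ with $\mathcal E(\sqrt\pi)\le1/(tL)$,

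$$\sum_i\pi_ip_i(t)^2=o(1),$$

uniformly in $t$ and $\pi$. In model (A), this holds on an event that depends only on the data.

*Proof.* Apply Lemma 1 with $B=\lceil L^2\rceil$. By Hoeffding's inequality, $\|\bar d\|_\infty\le L^{-1/3}$ except with probability $2n\exp(-L^{4/3}/2)$.

Take $t_0=\lceil L^5\rceil$, $k_0=\lceil L^6\rceil$, and the weights $u^i$ of Lemma 2 with $s=L^{15}$. Then $k_0\rho(u^i)=O(1/L)$. In model (B), inequality (10) holds for all these weights and all the required dyadic intervals, except with probability $Cn\,e^{-cL^5}$. Lemma 6 now gives $\max_iE_{u^i}(k_0)=o(1)$.

For $\pi$ as in the statement, (2) gives $s\rho(\pi)=O(L^{-1/2})$. Lemma 2 and $|p_i|\le1$ then imply $\sum_i\pi_ip_i(k_0)^2=o(1)$. By (6) and (9), $E_\pi(t)\le E_\pi(k_0)+2/L=o(1)$. ∎

**Lemma 8 (logarithmic gain).** Fix $\varepsilon_1\in(0,1)$ and put $\omega=L^{-1/2}$. For large $n$, the following holds on the event of Lemma 7. Let $\lambda\ge\varepsilon_1$, $t\ge L^{30}$ and $r\ge L^2t$, and suppose that

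$$Z_{\lambda+\omega}(t)\le\omega^2Z_\lambda(r).\tag{13}$$

Then $\phi=(p(r)-\lambda)_+$ satisfies

$$\mathcal E(\phi)\ge\frac{\log L}{20\,a_+r}\,\|\phi\|_2^2.$$

*Proof.* We may assume that $\phi\ne0$ and $\mathcal E(\phi)\le(L/r)\|\phi\|_2^2$, since otherwise the claim is immediate for large $n$. Lemma 7 then applies at time $t$ to the weight $\phi^2/\|\phi\|_2^2$. By Markov's inequality,

$$\sum_{i:\ p_i(t)\le\varepsilon_1/2}\phi_i^2\ \ge\ \tfrac12\|\phi\|_2^2.\tag{14}$$

Define

$$h(p)=\omega+(\lambda+\omega-p)_+,\qquad v(p)=(p-\lambda-\omega)_+,\qquad \theta=1/h.$$

The function $\theta$ is nondecreasing and at most $1/\omega$. With $\Theta_i'=\theta\circ f_i'$, set

$$\Phi(k)=\sum_i\phi_i^2\,\Theta_i(x_i(k)),$$

where the weight $\phi^2$ stays frozen at its value at time $r$. We bound $\Phi(r)-\Phi(t)$ from both sides.

*Upper bound.* Consider an integrand in (5),

$$G=\phi_j^2/h(p^-)-\phi_i^2/h(p^+),\qquad p^-=p_j+z,\quad p^+=p_i-z,$$

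and suppose that $G>0$. We have

$$\tfrac12(p_i-p_j)\le p^+-p^-=\big[h(p^-)-h(p^+)\big]+\big[v(p^+)-v(p^-)\big].$$

By the arithmetic–geometric mean inequality,

$$\big[h(p^-)-h(p^+)\big]G=\phi_i^2+\phi_j^2-\phi_j^2\frac{h(p^+)}{h(p^-)}-\phi_i^2\frac{h(p^-)}{h(p^+)}\le(\nabla_e\phi)^2.$$

Since $\theta$ is nondecreasing and $0\le\phi\le1$, we also have $G\le2|\nabla_e\phi|/\omega$. Therefore

$$\big[v(p^+)-v(p^-)\big]G\le(\nabla_e\phi)^2+\omega^{-2}(\nabla_ev(p))^2.$$

Link $e$ thus contributes at most $4a_e(\nabla_e\phi)^2+2\omega^{-2}a_e(\nabla_ev(p))^2$ to (5). Sum over the links and over $t\le k<r$, and apply (7) at level $\lambda+\omega$. With (13) and (6), this gives

$$\Phi(r)-\Phi(t)\le4a_+r\,\mathcal E(\phi)+2\omega^{-2}Z_{\lambda+\omega}(t)\le4a_+r\,\mathcal E(\phi)+\frac2\mu\|\phi\|_2^2.\tag{15}$$

*Lower bound.* Let $\phi_i>0$, so that $p_i(r)>\lambda$. If $p_i(t)\le\varepsilon_1/2$, the increment of $\Theta_i$ between times $t$ and $r$ is at least

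$$\int_{\lambda-\varepsilon_1/2}^{\lambda}\theta(p)\,dp=\log\Big(1+\frac{\varepsilon_1}{4\omega}\Big)=\big(\tfrac12+o(1)\big)\log L.$$

In every case, the increment is at least

$$-\frac{(p_i(t)-\lambda)_+}{\mu\omega}\ge-\frac1\mu\Big(1+\frac{v(p_i(t))}{\omega}\Big).$$

By $\phi\le1$, Cauchy–Schwarz, (6) and (13),

$$\omega^{-1}\sum_i\phi_i^2\,v(p_i(t))\le\omega^{-1}\|\phi\|_2\,Z_{\lambda+\omega}(t)^{1/2}\le\mu^{-1/2}\|\phi\|_2^2.$$

With (14), these bounds give $\Phi(r)-\Phi(t)\ge(\tfrac14-o(1))\|\phi\|_2^2\log L$. Comparison with (15) proves the lemma. ∎

**Theorem 2 (settling time of all agents).** Let Assumptions 1–3 hold, fix $\varepsilon\in(0,1]$, and put $A=40MK/(\mu w\kappa)$. For large $n$, with probability at least $1-1/n$,

$$\|\mathbf x(k)-\mathbf x^*\|_\infty\le\varepsilon\qquad\text{for all }k\ge n^{5A/\log\log n}.$$

In model (A), the conclusion holds simultaneously for all admissible failure patterns and nonlinearities.

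*Proof.* Let $\varepsilon_1=\mu\varepsilon/3$ and $\omega=L^{-1/2}$. Consider the levels $\lambda_l=1-l\omega$ for $0\le l\le l^*$, where $l^*\le\sqrt L$ is the last index with $\lambda_l\ge\varepsilon_1$. Define

$$\zeta=\frac A{\log L},\qquad t_0=\lceil L^{30}\rceil,\qquad t_{j+1}=\lceil(1+\zeta)t_j\rceil,\qquad j^*=\lceil2L\rceil.$$

For large $n$, we have $t_{j+1}\le(1+2\zeta)t_j\le2t_j$. Put $m=\lceil2\log L/\log(1+\zeta)\rceil=O(\log^2L)$, so that $t_j\ge L^2t_{j-m}$.

We work on the event of Lemma 7. We also require (10), with $\pi\equiv1$, for each level $\lambda_l$ and each interval $[t_j,t_{j+1})$ with $j<j^*$, both for $p$ and for $-p$. This is automatic in model (A). In model (B), it fails with probability $o(1/n)$.

Write $z_l(j)=Z_{\lambda_l}(t_j)$. We claim that, for $1\le l\le l^*$ and $m\le j<j^*$,

$$z_l(j+1)\le\max\big\{\tfrac12z_l(j),\ L\,z_{l-1}(j-m)\big\}.\tag{16}$$

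Suppose that $z_l(j+1)>L\,z_{l-1}(j-m)$. Since $Z_{\lambda_l}$ is nonincreasing, (13) holds with $t=t_{j-m}$ for every $r\in[t_j,t_{j+1})$. By (7), (10), Lemma 8 and (6),

$$z_l(j)-z_l(j+1)\ge\frac{a_-\zeta t_j}{M}\cdot\frac{\log L}{40a_+t_j}\cdot\mu\,z_l(j+1)=z_l(j+1).$$

This proves (16).

Next we show that

$$z_l(j)\le\frac n\mu\,(2^{m+1}L)^l\,2^{-j}.\tag{17}$$

For $l=0$ the left side vanishes. For $l\ge1$ and $j\le m$, the bound follows from $z_l\le n/\mu$. The remaining cases follow from (16) by induction on $l$ and then on $j$.

Since $(2^{m+1}L)^{l^*}=\exp(O(\sqrt L\log^2L))=n^{o(1)}$, inequality (17) gives

$$z_{l^*}(j^*)\le n^{1-2\log2+o(1)}=o(1).$$

By (6), $\max_ip_i(t_{j^*})\le\varepsilon_1+o(1)$. The same argument for $-\mathbf x$, with costs $f_i(-\,\cdot)$, gives $\min_ip_i(t_{j^*})\ge-\varepsilon_1-o(1)$. By (4), the error is at most $\varepsilon$ from time $t_{j^*}$ onward. Finally, for large $n$,

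$$t_{j^*}\le t_0(1+2\zeta)^{j^*}\le e^{5\zeta L}=n^{5A/\log\log n}.\qquad∎$$

**Remark 1 (links must recover).** Model (A) cannot be weakened to mere connectivity of the surviving graph. Take two paths of $n/3$ nodes joined by a single bridge at one end. Add $n/3$ connectors, the $i$th adjacent to the $i$th node of both paths. Let $f_i(x)=x^2/2$ and let the $d_i$ be independent uniform signs.

Keep only the link to the first path at positive connectors, and only the link to the second path at negative connectors. The network remains connected. However, a surplus of about $n/6$ must now cross the bridge, which carries at most $1/2$ per iteration. A constant error therefore persists for $\Omega(n)$ iterations.

**Remark 2 (delays).** If agents wait out a known delay bound $\bar\tau$ between successive updates, they run (1) on a slower clock. The time bounds are then multiplied by $\bar\tau+1$. We make no claim for the overlapping delayed updates also considered in [1], for which the convex combination property in Lemma 3 can fail.

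## 6. A Matching Worst-Case Network

In this section $f_i(x)=x^2/2$, $W_{ij}=1$, $g_l$ is the identity, and the $x_i(0)=d_i$ are independent uniform signs. Thus (1) is an averaging algorithm. Fix $\Delta\ge3$ and an admissible step size, and put $a=\eta K$. We use a second gain $a'<a$, obtained in either of two ways.

- **Link failure only.** Here $T\ge1$, $g_n(z)=Kz$ and $a'=0$.
- **Sector uncertainty only.** Here no link fails, $\kappa<K$ and $a'=\eta\kappa$. The map $g_n(z)$ is $Kz$ or $\kappa z$, depending on the link and the iteration.

**Theorem 3 (lower bound).** In either case there is $c>0$ with the following property. For every large $n$ there are a tree on $n$ nodes with maximum degree three, a gain schedule admissible in model (A), and a time $t\ge n^{c/\log\log n}$ such that

$$\mathbb P\big(\|\mathbf x(t)-\mathbf x^*\|_\infty>\varepsilon\big)\to1\qquad\text{for every fixed }\varepsilon<(a-a')/2.$$

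The gains at all iterations $k\ge1$ are deterministic.

The first iteration creates a small positive bias at the branching nodes. The later gains ensure that the root, at time $t$, averages almost exclusively over such nodes.

*Proof.* Put $\gamma=(a-a')/4$ and $v=a-\gamma$. Let $N=\lceil C_0\log L\rceil$ and $J=\lfloor L/N\rfloor-1$, where the constant $C_0$ is chosen in Step 3.

*Step 1: the tree.* The leaves have height $0$ and the root has height $H$. Divide the heights $1,\dots,H$, from the bottom up, into $N$ segments of length $1$, then $N$ of length $2$, then $N$ of length $4$, and so on up to length $2^J$. A node at height $h\geq1$ has $c_h=2$ children if $h$ is the lowest height of its segment, and $c_h=1$ child otherwise.

Let $\nu_h$ be the number of nodes at height $h$, and define

$$\delta_h=\frac1{\nu_{h-1}}\sum_{h'\ge h}\nu_{h'},\qquad \delta_{H+1}=0,\qquad \Gamma(h)=\sum_{h'=1}^h\delta_{h'}.$$

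Since $\nu_{h-1}=c_h\nu_h$,

$$c_h\delta_h-\delta_{h+1}=1\qquad(1\le h\le H).\tag{18}$$

The number of nodes per height halves from each segment to the next one above it. If $h$ lies in a segment of length $2^j$, this gives

$$\delta_h\le\sum_{m\ge0}2^{-m}2^{j+\lceil m/N\rceil}\le7\cdot2^j.$$

Also, $\delta_h$ is at least half the number of heights $h'\ge h$ in its segment. So $\Gamma$ increases by at least $4^j/4$ across a segment of length $2^j$. Consequently,

$$\Gamma(N)\ge N/2,\qquad N4^J/4\le\Gamma(H)\le10N4^J.$$

In a segment of length $2^j$ with $j\ge1$, we have $\Gamma(h)\ge N4^j/16$. Hence, for $1\le h\le H$,

$$\max\{\delta_h,\delta_{h+1}\}\le\max\big\{14,\ 56\sqrt{\Gamma(h)/N}\big\}.\tag{19}$$

The tree has $\nu_0(1+\delta_1)\le8\cdot2^{N(J+1)}\le n$ nodes. Attach a path to one leaf to obtain exactly $n$ nodes. The links of this path always have gain $a$.

*Step 2: the schedule.* Let $S_k=N/4+v(k-1)$, and let $t$ be the largest integer with $S_t\le\Gamma(H)$. Then $t\ge4^J\ge n^{c/\log\log n}$.

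At iteration $0$, the link from a child $i$ to its parent has gain $a$ if $d_i=1$, and gain $a'$ otherwise. At iteration $k\ge1$, a link between heights $h$ and $h-1$ has gain $a'$ if $k$ is even and $\Gamma(h)\le S_{k+1}$. Otherwise it has gain $a$. All links are up at odd iterations, so the schedule is admissible.

At iteration $0$, the expected transfer from each child to its parent is $(a-a')/2=2\gamma$. Therefore

$$\mathbb E\,x_i(1)=2\gamma\quad\text{for every non-root node $i$ with two children.}\tag{20}$$

For $k\ge1$ we have $\mathbf x(k+1)=P_k\mathbf x(k)$, with deterministic stochastic matrices $P_k$. Run a Markov chain backward in time, independently of the data: $X_t$ is the root, and $X_k$ is drawn from row $X_{k+1}$ of $P_k$. Then

$$x_{\rm root}(t)=\sum_i\mathbb P(X_1=i)\,x_i(1).\tag{21}$$

*Step 3: the chain follows the schedule.* Write $\Gamma(X_k)$ for $\Gamma$ at the height of $X_k$, and let $\Lambda_k=\Gamma(X_k)-S_k$. Thus $0\le\Lambda_t\le1$. Stop the chain as soon as $|\Lambda_k|>S_k/2$. Before stopping, it is never at a leaf. By (19), its jump in $\Gamma$ from time $k$ is then at most

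$$b_k=70\sqrt{S_k/N}\le140\,S_k/N.$$

By (18), the conditional mean of $\Lambda_k-\Lambda_{k+1}$ before stopping is as follows.

- If $\Lambda_{k+1}>0$, all incident links have gain $a$. The mean is $v-a=-\gamma$.
- If $\Lambda_{k+1}\le-b_{k+1}$, all incident links have gain $a$ for odd $k$ and gain $a'$ for even $k$. The mean alternates between $-\gamma$ and $3\gamma$, so its sum over $m$ consecutive such steps is at least $\gamma m-1$.

Let $\xi_k$ be $\Lambda_k-\Lambda_{k+1}$ minus its conditional mean, and let $\xi_k=0$ after stopping. Group the steps according to the dyadic range $S_{k+1}\in[2^i,2^{i+1})$. There are $O(L)$ groups. Group $i$ has at most $C2^i$ steps, each with $|\xi_k|\le C\sqrt{2^i/N}$.

By Azuma–Hoeffding, all initial partial sums in each group $i$ are at most $\gamma2^i/5$ in absolute value, except with total probability $O(Le^{-cN})$. Choose $C_0$ so that this probability tends to zero. On the complementary event,

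$$\Big|\sum_{s=k}^{r-1}\xi_s\Big|\le\sum_{i:\,2^i\le S_r}\tfrac25\gamma\,2^i\le\tfrac45\gamma S_r\qquad\text{for all }1\le k<r\le t.\tag{22}$$

We claim that (22) prevents stopping. Suppose that the chain stops at time $k$. If $\Lambda_k>0$, let $r$ be the smallest index above $k$ with $\Lambda_r\le1$. If $\Lambda_k<0$, let $r$ be the smallest index above $k$ with $\Lambda_r>-b_r$. Such an index exists because $\Lambda_t\in[0,1]$.

The corresponding drift estimate applies to every step from $r$ down to $k$ except the first. In both cases,

$$|\Lambda_k|\le2b_r+3+\tfrac45\gamma S_r-\gamma(r-k).$$

For large $n$, we have $2b_r+3\le292\,S_r/N\le\gamma S_r/5$. Since $S_r\le S_k+(r-k)$, it follows that $|\Lambda_k|\le\gamma S_k<S_k/2$. This is a contradiction.

*Step 4: the error at the root.* With probability $1-o(1)$, the chain never stops. In that case $N/8\le\Gamma(X_1)\le3N/8$, so $X_1$ has height between $1$ and $N-1$. Every node at these heights satisfies (20).

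Let $\pi_i$ be the probability that the chain never stops and $X_1=i$. By symmetry, $\pi$ is constant on each height, so $\max_i\pi_i\le1/\nu_N=o(1)$. The variables $x_i(1)$ are bounded by $1$, and any two at graph distance greater than two are independent. Hence $\sum_i\pi_ix_i(1)$ has mean $2\gamma-o(1)$ and variance $o(1)$.

By (21), $x_{\rm root}(t)\to2\gamma=(a-a')/2$ in probability. Since $x_i^*=n^{-1}\sum_jd_j\to0$ in probability, the theorem follows. ∎

**Remark 3.** On the same tree, with the same data and the constant gain $a$, the settling time is $O(\log^2n)$. Indeed, the standard return-probability bound for the iteration matrix $P$ gives

$$\sum_j\big((P^k)_{ij}-1/n\big)^2=(P^{2k})_{ii}-1/n\le Ck^{-1/2}.$$

Hoeffding's inequality and a union bound then give the claim, as in the linear theory of [9]. The slowdown in Theorem 3 is therefore caused by the varying gains.

## 7. Conclusions

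We studied delay-free Laplacian-gradient DRA on bounded-degree networks, with smooth strongly convex costs and independent, bounded, centered mismatches. Under sector-bound nonlinearities and recovering links, the typical agent reaches a fixed accuracy in a time independent of the network size. The last agent does so within $n^{O(1/\log\log n)}$ iterations. For sufficiently small accuracy, this is tight up to the constant in the exponent under worst-case bounded outages, and also under worst-case time-varying sector gains.

Three questions remain open. The first is the best constant in the exponent. The second is whether the lower bound persists for a single time-invariant nonlinearity, such as the logarithmic quantizer, on reliable links. The third is whether the upper bound extends to overlapping delayed updates.

## References

[1] M. Doostmohammadian, S. Pequito, Distributed allocation and resource scheduling algorithms resilient to link failure, arXiv:2510.18273 (2025).

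[2] L. Xiao, S. Boyd, Optimal scaling of a gradient method for distributed resource allocation, J. Optim. Theory Appl. 129 (2006).

[3] A. Cherukuri, J. Cortés, Distributed generator coordination for initialization and anytime optimization in economic dispatch, IEEE Trans. Control Netw. Syst. 2 (2015).

[4] M. Doostmohammadian, U. A. Khan, A. Aghasi, T. Charalambous, Distributed constraint-coupled optimization over lossy networks, arXiv:2208.14116 (2022).

[5] M. Doostmohammadian, S. Pequito, Adding heavy-ball momentum to distributed constrained optimization for energy resource management subject to time-delays and quantization, arXiv:2610.24421 (2026).

[6] M. Doostmohammadian, S. Pequito, Low-bit distributed constrained optimization with application to optimal scheduling and allocation, arXiv:2610.24431 (2026).

[7] A. Nedić, A. Olshevsky, A. Ozdaglar, J. N. Tsitsiklis, On distributed averaging algorithms and quantization effects, IEEE Trans. Autom. Control 54 (2009).

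[8] T. T. Doan, A. Olshevsky, Distributed resource allocation on dynamic networks in quadratic time, Systems Control Lett. 99 (2017).

[9] D. Elboim, Y. Peres, R. Peretz, The edge-averaging process on graphs with random initial opinions, Proc. Natl. Acad. Sci. USA 122 (2025).

[10] D. Elboim, Y. Peres, R. Peretz, The asynchronous DeGroot dynamics, Random Structures Algorithms 65 (2024).

[11] E. De Giorgi, Sulla differenziabilità e l'analiticità delle estremali degli integrali multipli regolari, Mem. Accad. Sci. Torino 3 (1957).

[12] J. Nash, Continuity of solutions of parabolic and elliptic equations, Amer. J. Math. 80 (1958).

[13] J. Moser, A Harnack inequality for parabolic differential equations, Comm. Pure Appl. Math. 17 (1964).

[14] I. Benjamini, H. Duminil-Copin, G. Kozma, A. Yadin, Disorder, entropy and harmonic functions, Ann. Probab. 43 (2015).

[15] O. Gurel-Gurevich, Y. Peres, O. Zeitouni, Localization for controlled random walks and martingales, Electron. Commun. Probab. 19 (2014).

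[16] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963); K. Azuma, Weighted sums of certain dependent random variables, Tôhoku Math. J. 19 (1967).
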